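# Surge pricing under competition in ride-hailing: an explicit equilibrium for patient drivers and uncertain demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study any number of ride-hailing platforms, with unequal driver pools, in the single-zone queueing model of Walunj, Singhal, Nair and Kavitha. Passengers split across platforms so as to equalize blocking probabilities. Under static pricing, plentiful drivers lead in that model to price cycles or to vanishing revenue. Here each platform commits to a surge rule, a price that is nonincreasing in its own number of idle drivers, before the passenger arrival rate is drawn. We assume concave price sensitivity, a price cap above the monopoly price, and a demand density that is positive and continuously differentiable from zero up to saturation.

In the limit of patient drivers, we construct an explicit equilibrium that does not depend on the demand distribution. The corresponding rules are an approximate equilibrium at all demand levels simultaneously. The queueing game has exact, possibly mixed, Nash equilibria that converge to this solution. All pure equilibria with vanishing error converge to it, and so do all mixed ones if the demand density satisfies an elasticity bound. For two identical platforms, a single fare replaces the price cycle. Limiting revenue is then strictly higher than under static pricing whenever static prices cycle or collapse.

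**Keywords:** ride-hailing platforms, BCMP queueing network, Wardrop equilibrium, dynamic pricing, supply function equilibrium

## 1 Introduction

Ride-hailing platforms set fares through rules that raise the price when idle drivers are scarce. For a single platform in a large market with known demand, such rules earn no more than the best static price [3]. It is much less clear what they do under competition. A platform's rule then reacts to its rivals, because their prices determine how many passengers it receives.

Walunj, Singhal, Nair and Kavitha [1] introduced a queueing model in which this question can be posed. Each platform is a BCMP network, and passengers divide themselves according to a Wardrop equilibrium. They solved the game between two identical platforms with static prices, in the infinite driver patience (IDP) regime. With scarce drivers there is a pure Nash equilibrium (NE). With more drivers it gives way to a mixed NE and an *equilibrium cycle*, and with still more, prices fall to zero. They name surge pricing as an open direction and symmetry as a limitation.

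This paper treats surge pricing for any number of unequal platforms facing uncertain demand. The starting point is that, when drivers are patient, the length of a platform's driver queue measures its ride rate almost exactly. A surge rule therefore commits the platform to a *supply curve*.

Our contributions are the following. They hold under Assumptions A.1–A.3 of Section 2, as the driver abandonment rate tends to zero.

- We give an explicit profile of surge rules that does not depend on the demand distribution. The gain from deviating vanishes uniformly over demand levels, even for a deviator that knows the demand (Theorem 2).
- We prove that the queueing game has exact, possibly mixed, equilibria converging to this deterministic solution (Theorem 3).
- We prove that all pure equilibria with vanishing error converge to it. For *diffuse* demand distributions, such as the uniform, this extends to all mixed equilibria (Theorem 3). No symmetry or smoothness of strategies is assumed.
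- For identical platforms we obtain fares in closed form. In a duopoly, surge pricing strictly raises revenue in exactly the range where the pure static equilibrium of [1] breaks down (Corollary 1).

Section 2 presents the model and its limit. Section 3 states the main results, Section 4 compares them with static pricing and monopoly, and Section 5 concludes. Proofs are in the appendices.

### Literature Review

The closest work is [1]. Its limiting static game has the structure of a capacity-constrained price duopoly [4], and its notion of an equilibrium cycle is developed in [2]. Banerjee, Johari and Riquelme [3] study queue-dependent prices for one platform. Brown and MacKay [5] show that algorithms reacting to rivals' prices can raise prices. The rules studied here observe nothing about rivals.

Our limiting game is a supply function game. Klemperer and Meyer [6] introduced demand uncertainty into such games, and our equation (6) is an instance of their first-order condition. The effect of capacity constraints on the equilibrium set is studied in [7, 8]. Holmberg [9, 10] proves uniqueness results for inelastic demand with a price cap. The piecewise symmetric form of our solution is the one he found for unequal capacities [10]. Lemma 5 below is a version of the market distribution calculus of Anderson and Philpott [11].

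In these papers, supply functions are the strategies by assumption. Here they arise from a queueing game, and the main task is to draw conclusions about the exact equilibria of that game. Such equilibria may be mixed, and their limits may be discontinuous curves. We therefore give a self-contained analysis of the limiting game that covers both possibilities.

## 2 Model and Preliminaries

### 2.1 Passenger arrivals

There are $K\ge2$ platforms. Passengers arrive as a Poisson process of rate $\Lambda$. A passenger who finds no idle driver is lost. Otherwise she is quoted a price $\phi\in[0,\phi_h]$ and accepts it with probability $f(\phi)$.

**A.1** The function $f$ is strictly concave, strictly decreasing and differentiable on $[0,\phi_h]$, with $f(0)=1$ and $f(\phi_h)>0$.

**A.2** $f(\phi_h)+\phi_hf'(\phi_h)<0$.

The first assumption is that of [1], and the second is its price-sensitive case. The elasticity
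$$\kappa(u)=-uf'(u)/f(u)$$
is continuous and strictly increasing, with $\kappa(0)=0$. It equals $1$ at the monopoly price $\phi_m<\phi_h$.

### 2.2 BCMP modeling under surge rules

Drivers behave as in [1]. Those of platform $i$ join its idle queue at effective rate $e_i$, which includes returns from rides and breaks. Each idle driver abandons at rate $\beta>0$. We take $e_1\ge\dots\ge e_K>0$, and write $\bar e=\sum_ie_i$ and $e_{-1}=\bar e-e_1$.

A *surge rule* is a nonincreasing sequence $(\phi_i(n))_{n\ge1}$ in $[0,\phi_h]$, where $\phi_i(n)$ is the price quoted when $n$ drivers are idle. Static prices are a special case. The set of rules is compact and metrizable in the product topology.

Put $z_i(0)=0$ and $z_i(n)=f(\phi_i(n))$ for $n\ge1$. If platform $i$ receives passengers at rate $\lambda_i$, the BCMP product form [12] gives the stationary law of its number $N_i$ of idle drivers:
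$$\pi_i(n)\ \propto\ \prod_{a=1}^n\frac{e_i}{\lambda_iz_i(a)+a\beta}.\tag{1}$$
Its service probability, ride rate and revenue rate are
$$q_i=\mathbb E\,z_i(N_i),\qquad y_i=\lambda_iq_i,\qquad \mathcal M_i=\lambda_i\,\mathbb E[z_i(N_i)\phi_i(N_i)],$$
with the convention $\phi_i(0)=\phi_h$. The blocking probability of [1] is $1-q_i$.

### 2.3 Passenger split across platforms

A *Wardrop split* is a vector $\lambda\ge0$ with $\sum_i\lambda_i=\Lambda$, such that $\lambda_i>0$ implies $q_i=q:=\max_jq_j$.

**Lemma 1.** *For every $\beta,\Lambda>0$ and every profile of surge rules, the Wardrop split exists and is unique. The revenue rates are continuous in the profile and in $\Lambda$.*

### 2.4 The pricing game

The platforms choose their rules simultaneously. Then $\Lambda$ is drawn from a distribution $G$, and platform $i$ receives $\int\mathcal M_i\,dG$. This describes rules that stay fixed while demand varies slowly relative to the queues. Let $\bar\Lambda=\bar e/f(\phi_h)$, the demand that exhausts all drivers at the price cap.

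**A.3** On $[0,\bar\Lambda]$, the distribution $G$ has a positive, continuously differentiable density $g$.

Nothing is assumed above $\bar\Lambda$, and $G$ may be arbitrarily close to a point mass. We call $G$ *diffuse* if, in addition, there are $c_1,c_2\ge0$ with $c_1+c_2<1$ and
$$-c_1\le xg'(x)/g(x)\le c_2\qquad\text{for }0\le x\le\bar e/f(\phi_m).$$
The uniform law $G_0$ on $[0,\bar\Lambda]$ is diffuse. So is any exponential law with mean above $\bar e/f(\phi_m)$.

We denote the game by $\Gamma_\beta(G)$. An $\epsilon$-NE is a pure or mixed profile from which no platform can gain more than $\epsilon$.

### 2.5 The IDP regime

Extend $f$ to $[0,\phi_h+1]$ by $f(\phi_h+t)=(1-t)f(\phi_h)$. The *effective price* of a Wardrop split is the number $p$ with $f(p)=q$. Values above $\phi_h$ represent rationing at the cap. We write $a\wedge b=\min\{a,b\}$.

A *curve* for platform $i$ is a nondecreasing, right-continuous function $S:[0,\phi_h+1]\to[0,e_i]$ with $S(\phi_h)=e_i$. We set $S(0-)=0$. Curves are distribution functions, and they form a compact space under weak convergence, equivalently $L^1$ convergence. Convergence to a curve without jumps is uniform. The *quantile function* of $S$ is
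$$P(s)=\min\{u\ge0:S(u)\ge s\},\qquad s\le e_i.$$

The *supply curve of a rule* is
$$S_i(u)=\big(e_i-\beta\,\#\{n\ge1:\phi_i(n)>u\}\big)^+.\tag{2}$$
Conversely, a curve $S$ with quantile function $P$ is *implemented* by the surge rule
$$\phi(1)=\phi_h,\qquad \phi(n)=\max\{P(e_i-\beta n),\ \phi(n-1)-\sqrt\beta\}\quad(n\ge2).\tag{3}$$

**Lemma 2.** *At a Wardrop split with effective price $p$, the following hold for each platform $i$.*

*(a) $y_i\le e_i$ and $\mathcal M_i\le(p\wedge\phi_h)y_i$.*

*(b) For $u<p<v$,*
$$S_i(u)-\sqrt{\frac{\beta e_i}{f(u)-f(p)}}\ \le\ y_i\ \le\ S_i(v)+\sqrt{\frac{\beta e_i}{f(p)-f(v)}}.$$

*(c) If the platform uses rule (3), then $\|S_i-S\|_\infty\le\beta+\phi_h\sqrt\beta$ and $\mathcal M_i\ge(p\wedge\phi_h)y_i-e_i\,o(1)$. The term $o(1)$ depends only on $f$ and $\beta$, and vanishes as $\beta\to0$.*

For a profile $\mathbf S$ of curves, write $Q=\sum_iS_i$ and $Q_{-i}=Q-S_i$. An *outcome* of $(\mathbf S,\Lambda)$ is a pair $(p,y)$ with
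$$S_i(p-)\le y_i\le S_i(p)\ \text{ for all }i,\qquad\sum_iy_i=\Lambda f(p).\tag{4}$$
The price of an outcome is unique and equals $\min\{u:Q(u)\ge\Lambda f(u)\}$. Since (4) is preserved under limits, this price is continuous in $(\mathbf S,\Lambda)$. Applying Lemma 2(b) at continuity points gives the following property.

**(L)** If $\beta\to0$, the supply curves converge to $\mathbf S$, and demand converges to $\Lambda\in(0,\infty)$, then every limit point of the effective price and ride rates is an outcome of $(\mathbf S,\Lambda)$.

Ride rates in (4) can be ambiguous when several curves jump at the same price. We evaluate each platform as if it won such ties, and define
$$\bar y_i=\min\{S_i(p),\ \Lambda f(p)-Q_{-i}(p-)\},$$
$$U_i(\mathbf S)=\int(p\wedge\phi_h)\,\bar y_i\,dG,\qquad W(\mathbf S)=\int(p\wedge\phi_h)\,\Lambda f(p)\,dG.$$
Thus $W\le\sum_iU_i$. Both functions extend to mixed profiles by taking expectations.

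**Definition 1.** A product measure $\mu$ on profiles of curves is an *IDP equilibrium* if $U_i(\mu)\ge U_i(S,\mu_{-i})$ for all $i$ and all curves $S$, and $\sum_iU_i(\mu)=W(\mu)$.

The second condition says that ties carry no revenue. The next lemma justifies the definition.

**Lemma 3.** *Let $\sigma^k$ be an $\epsilon_k$-NE of $\Gamma_{\beta_k}(G)$, where $\beta_k,\epsilon_k\to0$. Suppose the laws of its supply curves converge to $\mu$. Then $\mu$ is an IDP equilibrium, and the payoff of platform $i$ converges to $U_i(\mu)$.*

## 3 Oligopoly driven by surge pricing

We first construct the solution. Define the function $T$ and the price $\phi_c<\phi_m$ by
$$T(s)=\sum_{j\ge2}\min\{e_j,s\},\qquad\kappa(\phi_c)=\frac{e_2}{e_2+e_{-1}}.\tag{5}$$
On $(0,\phi_c]$, let $S_1^*$ be the solution with values in $(0,e_2]$ of
$$u\,\frac{d}{du}T(S_1^*)=(1-\kappa)S_1^*-\kappa\,T(S_1^*),\qquad S_1^*(\phi_c)=e_2.\tag{6}$$
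Set $S_1^*(0)=0$ and $S_1^*(u)=e_1$ for $u\ge\phi_m$, and complete the definition by
$$S_1^*=\min\Big\{e_1,\frac{e_{-1}\kappa}{1-\kappa}\Big\}\ \text{ on }[\phi_c,\phi_m),\qquad S_i^*=\min\{e_i,S_1^*\}\ \text{ for all }i.\tag{7}$$

**Lemma 4.** *Equations (5)–(7) define a unique profile $\mathbf S^*$ of continuous curves. Each $S_i^*$ increases strictly from $0$ to $e_i$ on an interval $[0,\tau_i]$, where $\tau_i<\phi_m$.*

Let $p^*=p^*(\Lambda)$ solve $\sum_iS_i^*(p^*)=\Lambda f(p^*)$, and put
$$\mathcal M_i^*(\Lambda)=(p^*\wedge\phi_h)\,S_i^*(p^*).$$
None of these objects depends on $G$.

### 3.1 Equilibria in the IDP regime

Write $d(\mu)=\mathbb E_\mu\sum_i\|S_i-S_i^*\|_{L^1}$ and $G_t=tG+(1-t)G_0$.

**Theorem 1.** *Assume A.1–A.3.*

1. *The profile $\mathbf S^*$ is an IDP equilibrium.*
2. *It is the only pure IDP equilibrium.*
3. *If $G$ is diffuse, it is the only IDP equilibrium, pure or mixed.*
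4. *There is $r>0$ such that no $G_t$, $0\le t\le1$, has an IDP equilibrium $\mu$ with $0<d(\mu)\le r$.*

The solution can be read as follows.

- At low demand, all platforms serve the same number of rides, whatever their sizes. The fare is positive however abundant drivers are.
- As demand grows, platforms exhaust their drivers in increasing order of size. The second largest does so at the fare $\phi_c$. Up to this point, fares do not depend on $e_1$.
- Beyond $\phi_c$, the largest platform acts as a monopolist on the remaining demand, until its own drivers are exhausted.

### 3.2 Equilibria in the pre-limit

We now return to the queueing game. The first result needs no assumption on the demand distribution.

**Theorem 2.** *Assume A.1–A.2, and let each platform implement $S_i^*$ by rule (3). There is $\epsilon(\beta)$, tending to $0$ as $\beta\to0$, such that for all $\Lambda>0$ and all $i$:*

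1. *$|\mathcal M_i-\mathcal M_i^*(\Lambda)|\le\epsilon(\beta)$.*
2. *If platform $i$ switches to any sequence of prices in $[0,\phi_h]$, monotone or not, its revenue at any resulting Wardrop split is at most $\mathcal M_i^*(\Lambda)+\epsilon(\beta)$.*

*In particular, these rules form a pure $2\epsilon(\beta)$-NE of $\Gamma_\beta(G)$ for every $G$.*

We say that a family of strategy profiles *converges to* $\mathbf S^*$ as $\beta\to0$ if three conditions hold:

- Its supply curves converge uniformly, in probability, to $\mathbf S^*$.
- For every $\Lambda>0$, the service probability and ride rates converge in probability to $f(p^*)$ and $S_i^*(p^*)$.
- The payoffs converge to $\int\mathcal M_i^*\,dG$.

**Theorem 3.** *Assume A.1–A.3.*

1. *The games $\Gamma_\beta(G)$ have exact, possibly mixed, Nash equilibria $\sigma^\beta$ that converge to $\mathbf S^*$ as $\beta\to0$.*
2. *If $\beta_k,\epsilon_k\to0$, every sequence of pure $\epsilon_k$-NE of $\Gamma_{\beta_k}(G)$ converges to $\mathbf S^*$.*
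3. *If $G$ is diffuse, the same holds for mixed $\epsilon_k$-NE. In particular, all exact Nash equilibria converge to $\mathbf S^*$.*

## 4 Comparisons

We compare the solution with the benchmarks of [1], which concern two platforms with common rate $e$ and known $\Lambda$. Let $\rho=e/\Lambda$, and let $\phi_b$ solve $\kappa(\phi_b)=1/2$. By Theorems 3–4 and Lemma 5 of [1], static pricing gives the following in the IDP regime.

- If $\rho\le f(\phi_b)/2$, both platforms charge $f^{-1}(2\rho)\wedge\phi_h$.
- If $f(\phi_b)/2<\rho<1$, there is an equilibrium cycle, and a mixed NE with payoff $\max_\phi(\Lambda f(\phi)-e)\phi$.
- If $\rho\ge1$, prices are near zero. The payoff is taken to be zero, which is also the value of the preceding maximum.

**Corollary 1.** *Assume A.1–A.2 and $e_i=e$ for all $i$. Then $\kappa(\phi_c)=1/K$, and*
$$S_i^*(u)=e\left(\frac{uf(u)^K}{\phi_cf(\phi_c)^K}\right)^{1/(K-1)}\qquad(u\le\phi_c).$$
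*If $\rho\le f(\phi_c)/K$, then $f(p^*)=K\rho$. Otherwise, $p^*$ is the solution in $(0,\phi_c)$ of*
$$p^*f(p^*)=\phi_cf(\phi_c)\left(\frac{f(\phi_c)}{K\rho}\right)^{K-1}.\tag{8}$$
*For $K=2$, the fare equals the static equilibrium price when $\rho\le f(\phi_b)/2$. For every $\rho>f(\phi_b)/2$,*
$$\max_{\phi\in[0,\phi_h]}(\Lambda f(\phi)-e)\phi\ <\ \mathcal M_i^*(\Lambda)=\frac{\Lambda^2\phi_bf(\phi_b)^2}{4e}\ <\ \frac\Lambda2\phi_mf(\phi_m).\tag{9}$$

The right side of (9) is the monopoly payoff of [1]. By Lemma 2(a), a monopolist who knows $\Lambda$ gains nothing from surge pricing in the IDP regime. By (9), competitors who use surge rules without knowing $\Lambda$ earn strictly more than static competitors who know it. The reason is that a price cut lengthens the rival's driver queue, which lowers the rival's price. Undercutting therefore wins only a little extra demand.

The table shows revenue per platform for $f(\phi)=1-(\phi/10)^2$, $\phi_h=9$ and $e=1$.

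| $\rho$ | Static duopoly | Surge duopoly | Monopoly |
|---|---|---|---|
| 0.5 | 2.72 | 2.86 | 3.85 |
| 0.8 | 0.43 | 1.12 | 2.41 |
| 1.0 | 0 | 0.72 | 1.92 |

## 5 Concluding Remarks

With patient drivers and uncertain demand, competition in surge rules has an explicit deterministic solution for any number of unequal platforms. Neither the price cycle nor the collapse of prices found under static pricing occurs in this solution.

Two questions remain open. We have not shown that the exact equilibria of Theorem 3(1) can be taken pure for $\beta>0$. When $G$ is not diffuse, we have not excluded further mixed equilibria far from $\mathbf S^*$. The uniqueness results also rely on rules being fixed before demand is known, although Theorem 2 does not. Multiple zones and strategic drivers lie outside the model.

## Appendix A: Proofs related to Section 2

We drop the platform index where possible. By (1), $e\pi(n-1)=(\lambda z(n)+\beta n)\pi(n)$. Summing this over $n$, first with weight $1$ and then with weight $n$, gives
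$$y=e-\beta\,\mathbb EN,\qquad\lambda\operatorname{Cov}(z(N),N)+\beta\operatorname{Var}N=e.\tag{10}$$
For a surge rule, $z$ is nondecreasing, so both terms in the second identity are nonnegative.

**Proof of Lemma 1.** The weights in (1) are at most $(e/\beta)^n/n!$. By dominated convergence, $q_i$ and $\mathcal M_i$ are jointly continuous in the rule and in $\lambda_i$.

For $\lambda'>\lambda$, the ratio $\pi_{\lambda'}(n)/\pi_\lambda(n)$ is strictly decreasing in $n$. Since $z$ is nondecreasing and nonconstant, $q_i$ is strictly decreasing in $\lambda_i$. By (10), $q_i\le e_i/\lambda_i$.

For $q\in(0,1]$, let $\lambda_i(q)$ solve $q_i(\lambda)=q$, with $\lambda_i(q)=0$ if $q\ge q_i(0)$. The sum $\sum_i\lambda_i(q)$ decreases continuously from $\infty$ to $0$, strictly while it is positive. This proves existence and uniqueness. A limit of Wardrop splits is a Wardrop split, so uniqueness gives continuity. ∎

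**Proof of Lemma 2.** (a) The first claim follows from (10). The function $\psi(z)=f^{-1}(z)\wedge\phi_h$ is concave and nonincreasing on $[0,1]$, so $z\psi(z)$ is concave. Also $\phi(n)=\psi(z(n))$ for all $n\ge0$. Jensen's inequality gives $\mathcal M\le y\psi(q)$ if $\lambda>0$, and both sides vanish if $\lambda=0$. This part does not use monotonicity of the rule.

(b) Put $X=e-\beta N$. By (10), $\mathbb EX=y$ and $\operatorname{Var}X\le\beta e$. Let $m(u)=\#\{n\ge1:\phi(n)>u\}$. Whenever $f(u)>0$,
$$\{z(N)\ge f(u)\}=\{N>m(u)\}.$$

For $u<p$, we have $f(p)\ge\mathbb Ez(N)\ge f(u)\Pr(N>m(u))$. Hence $\Pr(N\le m(u))\ge f(u)-f(p)$. If $S_i(u)>y$, this event is $\{X\ge S_i(u)\}$, and Chebyshev's inequality gives the lower bound.

The upper bound is trivial if $y\le S_i(v)$. Otherwise $\lambda>0$ and $v<\phi_h$, so
$$f(p)=\mathbb Ez(N)\le f(v)+\Pr(N>m(v)).$$
On the last event, $X<S_i(v)$. Chebyshev's inequality applies again.

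(c) For $u<\phi_h$, we have $P(e-\beta n)>u$ exactly when $n<(e-S(u))/\beta$. After these indices, rule (3) falls by $\sqrt\beta$ per step for as long as it exceeds $u$. Thus
$$\frac{e-S(u)}\beta-1\le m(u)\le\frac{e-S(u)}\beta+1+\frac{\phi_h}{\sqrt\beta},$$
which proves the first claim.

For the second, assume $\lambda>0$ and put $\Delta=|\phi(N)-\psi(q)|$. Both $z(n)$ and $\sqrt\beta\,n+\phi(n)$ are nondecreasing on $n\ge0$, so their covariance is nonnegative. By (10),
$$\mathbb E\big[|z(N)-q|\,\Delta\big]=-\operatorname{Cov}(z(N),\phi(N))\le\sqrt\beta\,e/\lambda.$$
Let $\omega$ be the modulus of continuity of $\psi$. For any $\delta>0$, we have $\Delta\le\omega(\delta)+|z(N)-q|\Delta/\delta$. Therefore
$$|\mathcal M-y\psi(q)|\le\lambda\,\mathbb E[z(N)\Delta]\le e\big(\omega(\delta)+\sqrt\beta/\delta\big).$$
Take $\delta=\beta^{1/4}$. ∎

**Proof of Lemma 3.** The argument follows the payoff security idea of Reny [13]. Pass to a subsequence along which the payoffs converge, say to $v_i$. By Skorokhod's theorem, we may couple the curves so that they converge almost surely, and then draw the rules conditionally on the curves. Lemma 2(a), property (L) and bounded convergence give $\sum_iv_i\le W(\mu)$.

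Fix $i$, a curve $S'$ and $\delta>0$. Put $S''(u)=S'((u+\delta)\wedge\phi_h)$. Fix also $\Lambda$ and the limiting rival curves. Let $p'$ and $\bar y_i'$ be the price and tie-winning ride rate under $S'$, and let $(p'',y)$ be any outcome under $S''$. The formula for the outcome price gives $p'-\delta\le p''\le p'$. There are three cases.

- If $p''<p'$, then $y_i\ge\Lambda f(p'')-Q_{-i}(p'')\ge\Lambda f(p')-Q_{-i}(p'-)\ge\bar y_i'$.
- If $p''=p'>0$, then $y_i\ge S''(p'-)\ge S'(p')\ge\bar y_i'$.
- If $p'=0$, the revenue under $S'$ is zero.

In each case,
$$(p''\wedge\phi_h)\,y_i\ge(p'\wedge\phi_h)\,\bar y_i'-\delta e_i.$$
Let platform $i$ deviate from $\sigma^k$ by implementing $S''$. Lemma 2(c), property (L) and Fatou's lemma give $v_i\ge U_i(S',\mu_{-i})-\delta e_i$. Hence
$$v_i\ge\sup_{S'}U_i(S',\mu_{-i})\ge U_i(\mu).$$
Since $\sum_iv_i\le W(\mu)\le\sum_iU_i(\mu)$, all these inequalities are equalities. ∎

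## Appendix B: Proofs related to the IDP equilibrium

### B.1 The solution and its optimality

**Proof of Lemma 4.** The map $T:[0,e_2]\to[0,e_{-1}]$ is a concave, piecewise linear bijection. Thus $k(\theta)=T^{-1}(\theta)/\theta$ is nondecreasing, Lipschitz and at most $1$, and it equals $1/(K-1)$ near zero. Extend it as a constant above $e_{-1}$. For $\theta=T(S_1^*)$, equation (6) reads
$$u\theta'=\theta\,h(u,\theta),\qquad h(u,\theta)=(1-\kappa(u))k(\theta)-\kappa(u),\tag{11}$$
with $\theta(\phi_c)=e_{-1}$. Since $h$ is bounded and Lipschitz in $\log\theta$, there is a unique positive solution on $(0,\phi_c]$.

For $u\le\phi_m$, the function $h$ is strictly decreasing in $u$ and nondecreasing in $\theta$. Also $h(\phi_c,e_{-1})=0$. Suppose $h(u_0,\theta(u_0))\le0$ for some $u_0<\phi_c$. The constant $\theta(u_0)$ is then a supersolution on $[u_0,\phi_c]$, so $\theta(\phi_c)\le\theta(u_0)$. This gives the contradiction
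$$0=h(\phi_c,\theta(\phi_c))\le h(\phi_c,\theta(u_0))<0.$$
Hence $\theta$ is strictly increasing. Near zero we have $h\ge1/K$, so $\theta(0+)=0$.

Finally, $e_{-1}\kappa/(1-\kappa)$ increases strictly and continuously from $e_2$ to $\infty$ on $[\phi_c,\phi_m)$. ∎

For a profile of curves without jumps, define signed measures on $[0,\phi_h]$ by
$$\xi_i=u\,dQ_{-i}+(\kappa Q-S_i)\,du.$$
They satisfy
$$\xi_j-\xi_i=d\big(u(S_i-S_j)\big).\tag{12}$$

For $\mathbf S^*$, equations (6)–(7) give $\xi_1=0$ on $[0,\tau_1]$. Beyond $\tau_1$, the measure $\xi_1$ has the positive density $\kappa e_{-1}-(1-\kappa)e_1$. By (12), $\xi_i-\xi_1$ vanishes on $[0,\tau_i]$ and equals $u\,dS_1^*+(S_1^*-e_i)\,du$ afterwards. Thus, for $\mathbf S^*$,
$$\xi_i=0\text{ on }[0,\tau_i],\qquad\xi_i(I)>0\text{ for every nondegenerate interval }I\subset[\tau_i,\phi_h].\tag{13}$$

**Proof of Theorem 1(1).** Fix $i$ and $\Lambda$, and put $D(u)=\Lambda f(u)-Q^*_{-i}(u)$. We show that
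$$J(u):=(u\wedge\phi_h)\min\{e_i,D(u)\}\le J(p^*)=\mathcal M_i^*(\Lambda)\quad\text{for all }u.\tag{14}$$
On $[0,\phi_h]$, direct computation gives
$$d(uD)=(1-\kappa)(\Lambda f-Q^*)\,du-\xi_i.$$

Consider $u<p^*$, where $D>S_i^*$. On the initial interval where $D\ge e_i$, the function $J$ is nondecreasing. Where $D<e_i$, we have $u<\tau_i<\phi_m$, so $\xi_i=0$ and $d(uD)\ge0$.

Consider $u>p^*$, where $D<e_i$. Up to $\phi_m$, we have $d(uD)\le0$. Beyond $\phi_m$, the function $(u\wedge\phi_h)f(u)$ decreases and $(u\wedge\phi_h)Q^*_{-i}(u)$ does not. This proves (14).

By (14), no curve earns more than $S_i^*$ at any $\Lambda$. The curves $\mathbf S^*$ have no jumps, so $\sum_iU_i=W$. ∎

### B.2 A formula for payoffs

Put $\gamma(x,u)=g(x/f(u))/f(u)$ on $[0,\bar e]\times[0,\phi_h]$. This function is $C^1$ and lies between two positive constants.

Fix $i$ and the rival curves, and write $O=Q_{-i}$. Let $\mathcal C$ be the graph of $O$ with its jumps filled in, traversed upwards from $(0,0)$. For $s\in[0,e_i]$ and $A\subset[0,\phi_h)$, define
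$$Z(s,A)=\int_{(u,x)\in\mathcal C,\ u\in A}\gamma(s+x,u)\Big[u\,dx+\big(\kappa(u)x-(1-\kappa(u))s\big)\,du\Big].\tag{15}$$
Set $F(s,v)=Z(s,[v,\phi_h))$. Against mixed rivals, $Z$ and $F$ denote the corresponding averages.

**Lemma 5.** *If $S$ has quantile function $P$, then*
$$U_i(S,\mu_{-i})=C+\int_0^{e_i}F(s,P(s))\,ds,$$
*where $C$ does not depend on $S$. For $s>0$, the function $F(s,\cdot)$ attains its maximum, and all maximizers lie in $[0,\phi_m]$. Every best response satisfies $S(\phi_m)=e_i$.*

Since $[P(s),\phi_h)=\{u<\phi_h:S(u)\ge s\}$, raising a curve changes the payoff by the integral of $Z$ over the region added below it.

**Proof.** It suffices to prove the formula for pure rivals. Write
$$(p\wedge\phi_h)\,\bar y_i=\int_0^{\phi_h}\!\!\int_0^{e_i}\mathbf 1\{p>u,\ \bar y_i\ge s\}\,ds\,du.$$
From (4),
$$\{p>u\}=\{\Lambda f(u)>S(u)+O(u)\},\qquad\{\bar y_i\ge s\}=\{\Lambda f(P(s))\ge s+O(P(s)-)\}.$$
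The first event is contained in the second if $P(s)\le u$, and contains it otherwise. With $\Psi(s,u)=1-G\big((s+O(u-))/f(u)\big)$, it follows that
$$U_i=\int_0^{\phi_h}S(u)\Psi(S(u),u)\,du+\int_0^{e_i}P(s)\Psi(s,P(s))\,ds.$$
Write $S\Psi(S,u)=\int_0^S(\Psi+s\,\partial_s\Psi)\,ds$ and apply Fubini's theorem. This gives $U_i=\int_0^{e_i}V(s,P(s))\,ds$, where
$$V(s,v)=v\Psi(s,v)+\int_v^{\phi_h}\big[\Psi(s,u)-s\,\gamma(s+O(u),u)\big]\,du.\tag{16}$$
Along $\mathcal C$,
$$u\,dG\big((s+x)/f(u)\big)=\gamma(s+x,u)\big[u\,dx+\kappa(u)(s+x)\,du\big].$$
Integration by parts in (16) now gives $V(s,v)-V(s,\phi_h)=F(s,v)$, which proves the formula.

The atoms of $Z(s,\cdot)$ are nonnegative. Hence $F(s,\cdot)$ is upper semicontinuous and attains its maximum. Since $\kappa>1$ above $\phi_m$, we have $Z(s,[\phi_m,v))>0$ for $v>\phi_m$ and $s>0$. This locates the maximizers. It also shows that replacing $P$ by $P\wedge\phi_m$ is strictly profitable unless $S(\phi_m)=e_i$. ∎

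### B.3 Pure equilibria

**Proof of Theorem 1(2).** Let $\mathbf S$ be a pure IDP equilibrium. By Lemma 5, $S_i(\phi_m)=e_i$ for all $i$.

*Step 1: no curve jumps at zero.* Suppose $S_i(0)=a>0$. By (15), there is $c>0$ such that, for small $\delta$ and uniformly over $s\ge a/2$ and $v\in[0,\delta]$,
$$Z(s,[v,\delta))\le-c(\delta-v)+o(\delta).$$
Indeed, the positive terms are bounded by a constant times $\delta(O(\delta)-O(0))+\delta\kappa(\delta)$. Lowering $S_i$ to $a/2$ on $[0,\delta)$ therefore gains at least $ca\delta/2-o(\delta)$. This is positive for small $\delta$, a contradiction.

*Step 2: no curve jumps at any $v\in(0,\phi_m]$.* Let $\Delta_j$ be the jump of $S_j$ at $v$. If $x=\Lambda f(v)-Q(v-)$ lies in $(0,\sum_j\Delta_j)$, then $p=v$ and
$$\sum_j\bar y_j=Q(v-)+\sum_j\min\{\Delta_j,x\}.$$
If two jumps are positive, this exceeds $\Lambda f(v)$ on a set of positive probability, contradicting $\sum_jU_j=W$.

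So suppose that only $S_i$ jumps at $v$, from $a$ to $b$. For $j\ne i$, the measure $Z(s,\cdot)$ of platform $j$ has an atom at $v$ that is bounded away from zero uniformly in $s$. Its negative part has bounded density. Hence, for some $\delta>0$, we have $Z(s,[v,v'))>0$ for all $s$ and all $v'\in(v,v+\delta]$. Raising $S_j$ to $S_j(v+\delta)$ on $[v,v+\delta)$ would be profitable unless $S_j$ is constant there. Thus $O=Q_{-i}$ is continuous at $v$ and constant just to its right.

Put $\ell(s)=\kappa(v)O(v)-(1-\kappa(v))s$. If $v<\phi_m$, then $\ell$ is strictly decreasing. If $v=\phi_m$, then $\ell=\bar e-e_i>0$. So at least one of the following holds.

- $\ell(a)>0$. Then platform $i$'s measure $Z(s,\cdot)$ is positive just left of $v$, for $s$ near $a$. Raising $S_i$ to a level slightly above $a$ on a short interval $[v-\delta',v)$ is profitable.
- $\ell(b)<0$. Then $Z(s,\cdot)$ is negative on a short interval $[v,v+\delta')$, for $s$ near $b$. Lowering $S_i$ there to a level slightly below $b$ is profitable.

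Both are contradictions. Hence every curve is continuous and vanishes at zero.

*Step 3: a first-order condition.* The function $w(u)=\gamma(Q(u),u)$ is positive, continuous and of bounded variation. Define the continuous function
$$H_i(v)=\int_0^vw\,d\xi_i.$$
We claim that every point of $\operatorname{supp}dS_i$ minimizes $H_i$ on $[0,\phi_h]$.

Let $b$ be the only point at which $S_i$ takes the value $S_i(b)$. For $a<b$, replace $S_i$ on $[a,b)$ by $\min\{S_i+\delta,S_i(b)\}$. By Lemma 5 and dominated convergence, the payoff change divided by $\delta$ tends to $H_i(b)-H_i(a)$ as $\delta\to0$. For $a>b$, replace $S_i$ on $[b,a)$ by $\max\{S_i-\delta,S_i(b)\}$. The limit is again $H_i(b)-H_i(a)$. Neither change is profitable, so $b$ minimizes $H_i$.

All but countably many levels are attained only once, so such points $b$ are dense in the support. The claim follows by continuity.

*Step 4: $S_j=\min\{e_j,S_1\}$ for all $j$.* It suffices to exclude $S_j(v)<\min\{e_j,S_i(v)\}$ for all $i,j,v$. Suppose this inequality holds, and put
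$$a=\max\{u\le v:S_i(u)=S_j(u)\},\qquad b=\max\{u:S_j(u)=S_j(v)\}.$$
Then $B(u)=u(S_i(u)-S_j(u))$ vanishes at $a$ and is positive on $(a,b]$. Moreover, $a\in\operatorname{supp}dS_i$ and $b\in\operatorname{supp}dS_j$. By (12),
$$I(u):=\int_a^uw\,dB=[H_j(u)-H_j(a)]-[H_i(u)-H_i(a)].$$

Step 3 gives $I\le0$ on $[a,b]\cap\operatorname{supp}dS_j$. On each complementary interval $S_j$ is constant, so $B$ and $I$ are nondecreasing there. Each such interval ends at a point of the support. Hence $I\le0$ on all of $[a,b]$, and integration by parts gives
$$w(u)B(u)\le\int_a^uB\,|dw|.$$
Choose $b'\in(a,b]$ so that the variation of $w$ on $[a,b']$ is less than $\min w$. The last inequality then fails at a maximizer of $B$ on $[a,b']$, a contradiction.

*Step 5: $S_1=S_1^*$.* Suppose $\operatorname{supp}dS_1$ has a gap $(a,b)$ with both endpoints in the support. On the gap, all curves are constant and $Q>0$. Thus $H_1'=w(\kappa Q-S_1)$, where the second factor is strictly increasing. Minimality at $a$ makes this factor nonnegative at $a$. Then $H_1(b)>H_1(a)$, contradicting Step 3.

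The support is therefore an interval $[a,\tau]$. On it $H_1$ is constant, so $\xi_1=0$. Let $b\le\tau$ be the first price with $S_1(b)=e_2$. By Step 4, $\theta=Q_{-1}=T(S_1)$ satisfies the differential equation (11) on $(a,b]$. If $a>0$, then $\theta(a)=0$ and $\theta'\le\theta/u$ force $\theta\equiv0$. Hence $a=0$.

Since $\theta$ is nondecreasing, $h(b,e_{-1})\ge0$, so $b\le\phi_c$. To the right of $b$, the function $Q_{-1}$ is constant, so $H_1'=w(\kappa Q-S_1)$. Minimality at $b$ gives $\kappa(b)(e_2+e_{-1})\ge e_2$, so $b\ge\phi_c$.

Thus $b=\phi_c$, and uniqueness for (11) gives $S_1=S_1^*$ on $[0,\phi_c]$. On $[\phi_c,\tau]$, the equation $\xi_1=0$ reads $(1-\kappa)S_1=\kappa e_{-1}$, which gives (7). ∎

### B.4 Mixed equilibria

We rule out randomization by showing that best responses are unique. The argument is a monotone selection argument in the style of [14]. Put
$$\chi(s,x,u)=s\,\partial_s\log\gamma(s+x,u)=\frac{s}{f(u)}\cdot\frac{g'}{g}\Big(\frac{s+x}{f(u)}\Big).$$

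**Lemma 6.** *Fix $\mu_{-i}$. Let $L,R:(0,e_i)\to[0,\phi_m]$ be nondecreasing, and suppose every maximizer of $F(s,\cdot)$ lies in $[L(s),R(s)]$. Suppose there is a continuous function $c$ such that, $\mu_{-i}$-almost surely,*
$$c(s)-1<\chi(s,x,u)\le c(s)\quad\text{whenever }(u,x)\in\mathcal C\text{ and }L(s)\le u\le R(s).\tag{17}$$
*Then platform $i$ has exactly one best response.*

**Proof.** Let $s<s'$, let $b$ maximize $F(s,\cdot)$, and let $a$ maximize $F(s',\cdot)$. Suppose $a<b$. Then
$$Z(s,[a,b))\le0\le Z(s',[a,b)).\tag{18}$$
For every $t\in[s,s']$, we have $[a,b]\subset[L(t),R(t)]$. Put $A=\exp\int_s^{s'}c(t)\,dt/t$. Integrating (17) shows that, for $(u,x)\in\mathcal C$ with $u\in[a,b)$,
$$\gamma(s'+x,u)\le A\,\gamma(s+x,u),\qquad s'\gamma(s'+x,u)>A\,s\,\gamma(s+x,u).$$
Since $\kappa<1$ on $[a,b)$, formula (15) gives $Z(s',[a,b))<A\,Z(s,[a,b))$. This contradicts (18).

Every selection of maximizers is therefore nondecreasing in $s$. It follows that the maximizer is unique for all but countably many $s$, and agrees almost everywhere with the quantile function of a curve. By Lemma 5, that curve is the only best response. ∎

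**Proof of Theorem 1(3).** Take $L=0$, $R=\phi_m$ and $c=c_2$. The quantity $\chi$ equals $s/(s+x)$ times the elasticity of $g$ at a point of $[0,\bar e/f(\phi_m)]$. Hence $c_2-1<-c_1\le\chi\le c_2$. By Lemmas 5 and 6, best responses are unique, so every IDP equilibrium is pure. Part (2) completes the proof. ∎

**Proof of Theorem 1(4).** Suppose instead that $\mu^k$ is an IDP equilibrium for $G_{t_k}$, with $0<d(\mu^k)\to0$ and $t_k\to t$. Fix $i$. Let $F^k$ be its function $F$ against $\mu^k_{-i}$ under $G_{t_k}$. Let $F^*$ and $Z^*$ correspond to $\mathbf S^*_{-i}$ under $G_t$.

Since $\mathbf S^*$ has no jumps, $\mathbb E_{\mu^k}\|Q_{-i}-Q^*_{-i}\|_\infty\to0$. By (16), $F^*$ is continuous and $F^k\to F^*$ uniformly on $[0,e_i]\times[0,\phi_h]$.

Let $P^*$ be the quantile function of $S_i^*$, which is continuous on $[0,e_i]$. We have
$$Z^*(s,du)=\gamma(s+Q^*_{-i}(u),u)\big[\xi_i(du)+(1-\kappa(u))(S_i^*(u)-s)\,du\big].$$
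By (13), this measure is strictly negative on intervals to the left of $P^*(s)$, and strictly positive on intervals between $P^*(s)$ and $\phi_m$. Above $\phi_m$ it is positive by (15). So $P^*(s)$ is the unique maximizer of $F^*(s,\cdot)$ for every $s\in[0,e_i]$.

By compactness, for each $\delta>0$ there is $\eta>0$ such that
$$|v-P^*(s)|\ge\delta\quad\Longrightarrow\quad F^*(s,v)\le F^*(s,P^*(s))-\eta.\tag{19}$$
This has two consequences.

First, for large $k$, all maximizers of $F^k(s,\cdot)$ lie between $L(s)=(P^*(s)-\delta)^+$ and $R(s)=P^*(s)+\delta$. For small $\delta$, we have $R\le\phi_m$.

Second, the quantile function $P$ of any best response to $\mu^k_{-i}$ satisfies
$$\int_0^{e_i}\big[F^*(s,P^*(s))-F^*(s,P(s))\big]\,ds\le2e_i\|F^k-F^*\|_\infty.$$
By (19), every sequence of such best responses converges to $S_i^*$ in $L^1$, and hence uniformly. This holds for every platform, and each $\mu_j^k$ is carried by best responses. So for large $k$, we have $\|Q_{-i}-Q^*_{-i}\|_\infty\le\delta$ almost surely.

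Let $\chi_t$ denote $\chi$ under $G_t$. By A.3, it is uniformly continuous in $(t,s,x,u)$. For small $\delta$ and large $k$, condition (17) therefore holds with
$$c(s)=\chi_{t_k}\big(s,\,Q^*_{-i}(P^*(s)),\,P^*(s)\big)+\tfrac12.$$
By Lemma 6, $\mu^k$ is pure. Since $G_{t_k}$ satisfies A.3, part (2) gives $d(\mu^k)=0$, a contradiction. ∎

## Appendix C: Proofs related to the pre-limit

**Proof of Theorem 2.** It suffices to show that both errors vanish along any sequence with $\beta_k\to0$ and $\Lambda_k\to\Lambda\in[0,\infty]$, for any choice of deviations.

If $\Lambda=0$, all the revenues concerned are at most $\Lambda_k\phi_h\to0$.

If $\Lambda=\infty$, then eventually $\mathcal M_i^*(\Lambda_k)=e_i\phi_h$, which bounds the revenue of every deviation. Without a deviation, $f(p)\le\bar e/\Lambda_k\to0$. Lemma 2(b) with $u=\phi_h$ gives $y_i\to e_i$, and Lemma 2(c) gives $\mathcal M_i\to e_i\phi_h$.

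Now let $0<\Lambda<\infty$. Statement (1) follows from (L), Lemma 2(c) and continuity of $\mathcal M_i^*$. Under a deviation, Lemma 2(a) still holds for platform $i$, and Lemma 2(b) holds for its rivals. Every limit point $(p,y_i)$ therefore satisfies
$$y_i\le\min\{e_i,\ \Lambda f(p)-Q^*_{-i}(p)\}.$$
The corresponding limiting revenue is at most $J(p)$. By (14), whose proof does not use A.3, this is at most $\mathcal M_i^*(\Lambda)$. ∎

**Proof of Theorem 3.** For parts (2) and (3), the laws of the supply curves lie in a compact set. By Lemma 3, each limit point is an IDP equilibrium, and it is pure if the profiles are pure. By Theorem 1(2) or 1(3), it is the point mass at $\mathbf S^*$. The remaining convergence statements follow from continuity of $\mathbf S^*$, property (L) and Lemma 3.

For part (1), we let the demand distribution depend on the strategy profile, a device familiar from Leray–Schauder continuation arguments. For a mixed profile $\sigma$ of rules, let $d(\sigma)$ be the value of $d$ at the law of its supply curves. The curve (2) depends only on the first $\lceil e_i/\beta\rceil$ prices, and is continuous in them in $L^1$. Hence $d(\sigma)$ is continuous in $\sigma$. With $r$ from Theorem 1(4), put
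$$t(\sigma)=\max\big\{0,\ \min\{1,\ 2-2d(\sigma)/r\}\big\}.$$

Map $\sigma$ to the set of profiles of mixed best responses to $\sigma$ in the game $\Gamma_\beta(G_{t(\sigma)})$. Revenues are bounded, and continuous by Lemma 1. This correspondence therefore has nonempty convex values and a closed graph. Its domain is a compact convex subset of a locally convex Hausdorff space, so it has a fixed point $\sigma^\beta$ by Glicksberg's theorem [15]. This fixed point is an exact NE of $\Gamma_\beta(G_{t(\sigma^\beta)})$.

Take any sequence $\beta_k\to0$. Pass to a subsequence along which the laws of the curves converge to $\mu$ and $t(\sigma^{\beta_k})\to t$. Then $\sigma^{\beta_k}$ is an $\epsilon_k$-NE of $\Gamma_{\beta_k}(G_t)$, with
$$\epsilon_k=2e_1\phi_h\,|t(\sigma^{\beta_k})-t|\to0.$$
By Lemma 3, $\mu$ is an IDP equilibrium for $G_t$.

If $d(\mu)\ge r$, then $t=0$. Since $G_0$ is diffuse, Theorem 1(3) gives $d(\mu)=0$, a contradiction. Hence $d(\mu)<r$, and Theorem 1(4) gives $d(\mu)=0$.

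We conclude that $d(\sigma^\beta)\to0$. Thus $t(\sigma^\beta)=1$ for all small $\beta$, and $\sigma^\beta$ is then an exact NE of the original game $\Gamma_\beta(G)$. It converges to $\mathbf S^*$ as in the first paragraph. For the remaining values of $\beta$, take any mixed NE, which exists by the same fixed point theorem. ∎

## Appendix D: Proofs related to Section 4

**Proof of Corollary 1.** Here $T(s)=(K-1)s$ for $s\le e$, so (6) becomes
$$(K-1)\,u\,(\log S_1^*)'=1-K\kappa(u).$$
Integration gives the stated curve. Substituting it into $KS_1^*(p^*)=\Lambda f(p^*)$ gives (8) when $\rho>f(\phi_c)/K$. Otherwise $p^*\ge\phi_c$, so $f(p^*)=K\rho$.

Let $K=2$, so that $\phi_c=\phi_b$, and let $\rho>f(\phi_b)/2$. The revenue is $\frac\Lambda2p^*f(p^*)$, which by (8) is the middle expression in (9). The upper bound holds because $p^*<\phi_b<\phi_m$.

For the lower bound, note that $\phi_b$ is the unique maximizer of $\phi f(\phi)^2$ on $[0,\phi_h]$. Since $(\Lambda f(\phi)-2e)^2\ge0$,
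$$(\Lambda f(\phi)-e)\,\phi\le\frac{\Lambda^2\phi f(\phi)^2}{4e}\le\frac{\Lambda^2\phi_bf(\phi_b)^2}{4e}.$$
Equality throughout would require $\phi=\phi_b$ and $\Lambda f(\phi_b)=2e$, which is excluded by $\rho>f(\phi_b)/2$. ∎
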